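# Optimal per-user regret bounds for manipulation-resistant reputation systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In the reputation model of Christiano (2016a), pairs drawn from $N$ users decide whether to interact, and any number of users may lie and collude. Every group that follows the protocol should earn nearly what it would earn by dealing only with its own members. Christiano gave a polynomial-time protocol with regret $O(N^{1/3}T^{2/3})$ after $T$ rounds, and a lower bound of $\Omega(\sqrt{NT})$ for all protocols. If each user is offered $k$ interactions and the group is an $\alpha$ fraction of the users, his guarantee costs $O(k^{2/3}/\alpha)$ per member.

We close this gap: the minimax regret is $\Theta(\sqrt{NT})$. More precisely, a cost of $O(\sqrt{k\log(e/\alpha)})$ per member is achievable, and this is tight for collaborative filtering. The protocol that attains it takes exponential time.

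In polynomial time we obtain a cost of $O(\min\{k^{2/3}\log^{1/3}(e/\alpha),\,N^{1/4}\sqrt{k\log N}\})$ per member, an exponential improvement in the dependence on $1/\alpha$. Under the planted clique conjecture, no polynomial-time protocol without monetary transfers improves this by a factor $N^{\Omega(1)}$ for all groups at once.

## 1 Introduction

Online learning lets a player do nearly as well as the best of many fixed strategies (Littlestone and Warmuth, 1994). When the decisions are spread over many people, a bound on total regret says little. The total includes payoffs reported by people who may be lying, so it can look excellent while the honest participants lose. A line of work therefore seeks guarantees for the honest participants alone, without knowing who they are (Awerbuch and Kleinberg, 2005; Resnick and Sami, 2007; Yu et al., 2009; Christiano, 2016b).

Christiano (2016a) formulated this goal for pairwise interactions. In round $t$, two of $N$ users, $a_t$ and $b_t$, are proposed as partners. If both agree, they receive payoffs $p^t_a,p^t_b\in[-1,1]$. Otherwise they receive nothing and learn nothing. A set $H$ of honest users who knew one another could earn

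$$\mathrm{OPT}(H)=\sum_{t:\ a_t,b_t\in H}(p^t_a+p^t_b)$$

by dealing only among themselves. The regret $\mathrm{Reg}(H)$ is the expected amount by which their actual income falls short of $\mathrm{OPT}(H)$. It should be small for every honest set $H$ simultaneously.

Christiano treats three settings: symmetric payoffs, payoffs with monetary transfers, and collaborative filtering. In each he achieves regret $O(N^{1/3}T^{2/3})$ in polynomial time, using his semidefinite algorithm for online local learning (Christiano, 2014). He also shows that every protocol has regret $\Omega(\sqrt{NT})$ for some $H$.

This leaves two questions. The first is which rate is correct. The second concerns small groups, since the bound charges every group a cost set by the whole population. If each user is proposed $k$ times and $|H|=\alpha N$, the *per-user regret* $\mathrm{Reg}(H)/|H|$ is only bounded by $O(k^{2/3}/\alpha)$. An attacker can make this vacuous by registering fake identities.

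We address both questions. We begin with two lower bounds.

**Theorem 1** *(Informal).* Assume the planted clique conjecture, and let $k=N^{\Theta(1)}$. Without transfers, no polynomial-time protocol gives every group per-user regret $N^{-\epsilon}\min\{k^{2/3},N^{1/4}k^{1/2}\}$, for any fixed $\epsilon>0$.

**Theorem 2** *(Informal).* In collaborative filtering with $k$ proposals per customer, every protocol has per-user regret $\Omega(\sqrt{k\log(1/\alpha)})$ for some group of size at least $\alpha N$.

Each has a matching protocol.

**Theorem 3** *(Informal).* In all three settings, per-user regret $O(k^{2/3}\log^{1/3}(e/\alpha))$ is achievable in polynomial time, and so is $O(N^{1/4}\sqrt{k\log N})$.

**Theorem 4** *(Informal).* In all three settings, an exponential-time protocol achieves per-user regret $O(\sqrt{k\log(e/\alpha)})$. Tuned for the worst group, it has total regret $O(\sqrt{NT})$.

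So Christiano's lower bound is the true minimax rate. His exponent $2/3$ is nevertheless optimal for efficient protocols that protect groups of all sizes, when $k\le N^{3/2}$. Our upper bounds count only the rounds that involve a member of $H$. Transactions among fake identities therefore cost the honest users nothing, and the number of such identities enters the $k^{2/3}$ bound only through a logarithm.

We do not determine whether *total* regret $O(\sqrt{NT})$ is achievable in polynomial time. Section 4 returns to this.

### 1.1 Techniques

The regret of $H$ in one round is a quadratic form in the indicator vector of $H$. Our main protocols keep a positive semidefinite matrix $X$, and choose the probability of interaction so that this form has nonpositive inner product with $X$, whatever the users report. This is the fixed-point method of Blackwell (1956), used for sleeping experts by Freund et al. (1997) and Blum and Mansour (2007). Two conflicting reports give two equations, and the symmetry of honest payoffs supplies a second unknown. This replaces the digital currency in Christiano's protocol.

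The efficient update of $X$ uses the geometry of the log-determinant (Christiano, 2014; Moridomi et al., 2017). Awasthi et al. (2015) computed its inverse Hessian at $Y$, which up to sign is the map $M\mapsto YMY$. We take the explicit step $Y\leftarrow Y+YMY$. When a diagonal entry of $Y$ becomes too large, we shrink it and multiply the weight of that user by a constant. A weighted trace of $Y$, related to the barrier potential of Batson et al. (2012) and Allen-Zhu et al. (2015), shows that this happens $O(\log(e/\alpha))$ times to the average member of any group.

Seeing a payoff only after accepting is known as apple tasting (Helmbold et al., 2000). For the square-root bounds, we control the resulting variance with the optimistic estimates of Auer et al. (2002) and the multiplicative update of Cesa-Bianchi et al. (2007).

For Theorem 1 we run a learner on payoffs built from a graph and use its behavior to detect a planted clique, as Awasthi et al. (2015) do for online local learning. The guarantee for single users keeps the protocol from trying many pairs. The guarantee for the clique forces it to try almost all pairs inside the clique. Together they make the clique visible in a simple sum.

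### 1.2 The reputation model and the planted clique problem

#### 1.2.1 Reputation systems

In each round nature chooses distinct users $a,b$ and payoffs $p_a,p_b\in[-1,1]$, possibly depending on the past. It announces the pair. If both users agree to interact, each receives and learns its own payoff. The users share a broadcast channel and a random beacon, whose output is drawn after nature's choice. A set $H$ is *honest* if its members follow the protocol. The other users behave arbitrarily.

Following Christiano (2016a), we assume one of three conditions.

- **(S) Symmetry.** If $a,b\in H$, then $p_a$ and $p_b$ have the same expectation given the past and the pair.
- **(T) Transfers.** Payoffs are arbitrary, and a user may pay its partner at the end of the round.
- **(F) Filtering.** Always $p_b=0$. We call $a$ the customer and $b$ the resource.

For nonempty $H$, let $h\in\{0,1\}^N$ be its indicator vector, and put

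$$\Lambda(H)=|H|\ln\frac{eN}{|H|}\le N,\qquad T_H=\mathbb E\sum_t(h_{a_t}+h_{b_t})\le 2T.$$

Let $T'_H\le T_H$ be the same count with appearances as a resource omitted. The two counts differ only under (F). Polynomial time means time polynomial in $N$ and $T$.

#### 1.2.2 Planted clique

Let $G(n,1/2,K)$ denote the random graph $G(n,1/2)$ with a clique added on a uniformly random set of $K$ vertices. The clique can be found efficiently when $K=\Omega(\sqrt n)$ (Alon et al., 1998). The following assumption is standard; see for example Berthet and Rigollet (2013).

**Conjecture 1.** For every fixed $\delta>0$, no randomized polynomial-time test distinguishes $G(n,1/2)$ from $G(n,1/2,\lceil n^{1/2-\delta}\rceil)$ with error probability $o(1)$.

## 2 Lower bounds on per-user regret

In both constructions every user follows the protocol, so the guarantee must hold for every set of users.

### 2.1 Hardness from planted clique

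**Theorem 1.** Fix $c>0$ and $0<\epsilon<1$, and let

$$k=\lceil N^c\rceil,\qquad R=N^{-\epsilon}\min\{k^{2/3},N^{1/4}k^{1/2}\}.$$

Consider either (S) or (F). Suppose a polynomial-time protocol guarantees $\mathrm{Reg}(H)\le R|H|$ for every honest $H$, whenever each user is proposed at most $k$ times. Then Conjecture 1 fails for $\delta=\epsilon/5$.

*Proof.* We are given a graph on $n$ vertices. Let $K=\lceil n^{1/2-\epsilon/5}\rceil$.

**Parameters.** If $c\le 3/2$, put $N=\lceil n^{3/(2c)}\rceil$ and $B=1$. If $c>3/2$, put $N=n$ and $B=\lfloor (k/n^{3/2})^{1/2}\rfloor$. In both cases $N\ge n$, $k\ge B^2n^{3/2}$ and $R=O(Bn^{1-\epsilon})$. Hence

$$R=o(BK^4/n)\qquad\text{and}\qquad R=o(BK\sqrt n).\tag{1}$$

**The environment.** Identify the vertices with $n$ of the users and split them into fixed halves $V_1,V_2$. Each pair $e=(a,b)\in V_1\times V_2$ is proposed $m=B^2\lceil\sqrt n\rceil$ times, in a fixed order. For large $n$, no user is proposed more than $k$ times.

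Let $\chi_e=1$ if $e$ is an edge, and $\chi_e=-1$ otherwise. Each pair has an integer position $x_e$, initially $0$, and is *open* while $|x_e|<B$. When an open pair is proposed, nature draws a step $\zeta\in\{\pm1\}$ with

$$\Pr[\zeta]=\frac{B+\chi_e(x_e+\zeta)}{2(B+\chi_ex_e)},\tag{2}$$

and sets $y=\frac12\left(\zeta-\frac1{4B}\right)$. If the users interact, $\zeta$ is added to $x_e$. For a closed pair, $y=0$. The payoffs are $p_a=p_b=y$ under (S), and $p_a=y$, $p_b=0$ under (F).

The test simulates all users, computes the final value of $Z=\sum_ex_e$, and answers "planted" if $Z\ge BK^2/10$. This takes polynomial time.

Let $C$ be the planted clique, which is empty in the null case, and let $E_C$ be the set of pairs in $V_1\times V_2$ that lie inside $C$. Write $Z=Z_C+Z_0$, where $Z_C$ is the sum over $E_C$. Let $S_C$ and $S_0$ count the steps taken by pairs inside and outside $E_C$. We condition on $C$ and take expectations over everything else.

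**Pairs outside the clique.** The probabilities in (2) telescope. So the likelihood of everything the users have seen depends on $\chi_e$ only through a factor $B+\chi_ex_e$. For $e\notin E_C$ the prior on $\chi_e$ is uniform, and hence its posterior is $(B+\chi_ex_e)/(2B)$. Averaging (2) over this posterior shows that the next step is a uniform sign. Therefore

$$\mathbb E Z_0^2=\mathbb E S_0,$$

and each such step has expected payoff $-1/(8B)$.

A single user has $\mathrm{OPT}=0$, so its expected income is at least $-R$. The pairs in $E_C$ give the users of $V_1$ a total income of at most $Z_C/2\le BK^2/2$. Summing over $V_1$,

$$-nR\le \frac{BK^2}{2}-\frac{\mathbb E S_0}{8B}.$$

By (1), $\mathbb EZ_0^2\le 8BnR+4B^2K^2=o(B^2K^4)$. Chebyshev's inequality gives $|Z_0|<BK^2/10$ with probability $1-o(1)$. This settles the null case.

**Pairs inside the clique.** An open pair in $E_C$ has $\mathbb E\zeta=1/(B+x_e)\ge 1/(2B)$, and thus $\mathbb Ey\ge1/(8B)$. The first inequality gives

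$$\mathbb ES_C\le 2B\,\mathbb EZ_C\le 2B^2K^2.$$

Let $F$ count the declined proposals of open pairs in $E_C$. Each adds at least $1/(8B)$ to the regret of $C$ in expectation, because the decision is made without seeing $\zeta$. The expected income of $C$ from pairs outside $E_C$ is nonpositive. Hence

$$\mathbb EF\le 8B\,\mathrm{Reg}(C)\le 8BKR.$$

A pair of $E_C$ that is still open at the end contributes $m$ to $F+S_C$. By (1), the expected number of such pairs is at most

$$\frac{8BKR+2B^2K^2}{B^2\sqrt n}=o(K^2).$$

By (2), a pair with $\chi_e=1$ never reaches $-B$, so every closed pair of $E_C$ ends at $B$. With probability $1-o(1)$ over the choice of $C$, we have $|E_C|=(\frac14-o(1))K^2$. Markov's inequality now gives $Z_C\ge BK^2/5$, and hence $Z\ge BK^2/10$, with probability $1-o(1)$. ∎

### 2.2 An information-theoretic bound

The second bound holds regardless of running time. Its proof is in Appendix A.

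**Theorem 2.** Let $1\le d\le k$ be integers, let $\alpha=2^{-d-1}$, and let $N$ be sufficiently large. For every protocol there is a fixed sequence of pairs and payoffs satisfying (F), in which each customer is proposed at most $k$ times, and an honest set $H$ with

$$|H|\ge\alpha N,\qquad \mathrm{Reg}(H)\ge\tfrac17|H|\sqrt{kd}.$$

## 3 Protocols matching the lower bounds

The protocols take a parameter $\gamma\in(0,1]$. Their guarantees hold for every horizon and every nonempty honest set $H$, under any of (S), (T) and (F).

**Theorem 3.** There are polynomial-time protocols with the following guarantees.

(a) $\ \mathrm{Reg}(H)\le 3\gamma T_H+32\,\Lambda(H)/\gamma^2$.

(b) $\ \mathrm{Reg}(H)\le 2\gamma T_H+208\,|H|\sqrt N\ln(eN)/\gamma$.

**Theorem 4.** There is a protocol with $\mathrm{Reg}(H)\le 3\gamma T'_H+64\,\Lambda(H)/\gamma$.

To recover the informal statements, suppose $|H|\ge\alpha N$ and $T_H\le k|H|$, and let $\ell=\ln(e/\alpha)$. Take $\gamma$ to be $(\ell/k)^{1/3}$, $(\sqrt N\ln(eN)/k)^{1/2}$ and $(\ell/k)^{1/2}$ respectively. If the chosen value exceeds $1$, the trivial bound $\mathrm{Reg}(H)\le 2T'_H$ suffices. Theorem 4 needs only $T'_H\le k|H|$, so it matches Theorem 2.

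For $T\ge N$, taking $\gamma=\sqrt{N/T}$ in Theorem 4 gives regret at most $70\sqrt{NT}$. Taking $\gamma=(N/T)^{1/3}$ in Theorem 3(a) recovers Christiano's bound. If $T$ is unknown, restarting whenever it doubles costs a constant factor.

### 3.1 Writing the regret as a quadratic form

We drop the index $t$ when discussing a single round. Let $J=\{a\}$ under (F), and $J=\{a,b\}$ otherwise. All our protocols keep a public state and play a round as follows.

1. From the state and the pair, compute $s\in[0,1]$ and numbers $u_i\ge0$, $i\in J$, with $\sum_{i\in J}u_i=|J|$.
2. Put $q=\max\{s,\gamma\}$, and use the beacon to draw $\xi\in\{0,1\}$ with mean $q$. Agree to interact exactly when $\xi=1$.
3. Under (T), if the interaction took place, both users announce their payoffs. The one who announced more pays the other half the difference.
4. Each $i\in J$ broadcasts a report $r_i$, which is its net income in the round, capped at $1$. The state is updated from the reports.

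A message that is missing or lies outside $[-1,1]$ is read as $0$. All reports are read as $0$ when $\xi=0$. Thus $|r_i|\le\xi$. An honest user's net income is never below $-1$, so it is always at least that user's report.

Let $\mathbf e_v$ denote the standard basis vectors, and define

$$Q_i=\frac{u_i}{2}\left(\mathbf e_a\mathbf e_b^\top+\mathbf e_b\mathbf e_a^\top\right)-s\,\mathbf e_i\mathbf e_i^\top,\qquad\text{so that}\qquad h^\top Q_ih=u_ih_ah_b-sh_i.$$

For a fixed honest set, put

$$g=\frac1q\sum_{i\in J}r_i\,h^\top Q_ih,\qquad \nu=\sum_{i\in J}h_i.$$

Then $T'_H=\mathbb E\sum_t\nu_t$. We write $\mathbb E_t$ for expectation given the public history and the current pair.

**Lemma 1.** $\mathrm{Reg}(H)\le\mathbb E\sum_tg_t+\gamma T'_H$.

*Proof.* If $a,b\in H$, then

$$\mathbb E_t\sum_{i\in J}u_ir_i=q\,\mathbb E_t(p_a+p_b).$$

Under (S), this holds because $r_i=\xi p_i$ and the two payoffs have equal means. Under (T), both reports equal $\xi(p_a+p_b)/2$. Under (F), we have $u_a=1$, $r_a=\xi p_a$ and $p_b=0$.

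In every round the income of $H$ is at least $\sum_{i\in J}h_ir_i$. So the conditional regret of the round is at most

$$\mathbb E_t\Big[\frac{h_ah_b}{q}\sum_{i\in J}u_ir_i-\sum_{i\in J}h_ir_i\Big]=\mathbb E_tg-\Big(1-\frac sq\Big)\sum_{i\in J}h_i\,\mathbb E_tr_i.$$

Since $\mathbb E_t|r_i|\le q$ and $0\le q-s\le\gamma$, this is at most $\mathbb E_tg+\gamma\nu$. ∎

Next we choose $s$ and $u$. Given a matrix $X\succeq0$ with positive diagonal, put

$$\bar x=\frac1{|J|}\sum_{i\in J}X_{ii},\qquad u_i=\frac{X_{ii}}{\bar x},\qquad \sigma=\frac{X_{ab}}{\bar x},\qquad s=\min\{1,\max\{0,\sigma\}\}.\tag{3}$$

For real numbers $y=(y_i)_{i\in J}$, let $A(y)=\sum_{i\in J}c_iQ_i$, where

$$c_i=\begin{cases}y_i&\text{if }0\le\sigma\le1,\\ |y_i|&\text{if }\sigma<0,\\ -|y_i|&\text{if }\sigma>1.\end{cases}$$

Below, $\|\cdot\|$ is the operator norm and $\langle A,X\rangle=\operatorname{tr}(AX)$.

**Lemma 2.** For every $y$:

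(i) $\langle A(y),X\rangle\le0$, with equality if $0\le\sigma\le1$;

(ii) $h^\top A(y)h\ge\sum_{i\in J}y_i\,h^\top Q_ih$ for every $h\in\{0,1\}^N$;

(iii) $\|A(y)\|\le2\max_i|y_i|$.

*Proof.* We have $\langle Q_i,X\rangle=u_iX_{ab}-sX_{ii}=X_{ii}(\sigma-s)$, which gives (i).

Part (ii) is an equality when $0\le\sigma\le1$. If $\sigma<0$, then $s=0$ and $h^\top Q_ih\ge0$, so increasing the coefficient increases the form. The case $\sigma>1$ arises only when $J=\{a\}$, because $2X_{ab}\le X_{aa}+X_{bb}$. Then $h^\top Q_ah=h_ah_b-h_a\le0$, so decreasing the coefficient increases the form.

For (iii), the diagonal and off-diagonal parts of $A(y)$ each have norm at most $\max_i|y_i|$. ∎

### 3.2 Updating with the inverse Hessian of the log-determinant

> **Algorithm 1.** Start with $Y=I$ and $w_v=1$ for every user $v$. In round $t$:
>
> 1. Output $X_t=Y\operatorname{diag}(w)\,Y$.
> 2. Receive a symmetric matrix $M_t$, and set $Y\leftarrow Y+YM_tY$.
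> 3. While some $v$ has $Y_{vv}>1$, *promote* $v$:
> $$Y\leftarrow Y-\frac{Y\mathbf e_v\mathbf e_v^\top Y}{1+Y_{vv}},\qquad w_v\leftarrow\tfrac43w_v.$$

**Lemma 3.** Suppose that each $M_t$ vanishes outside the $2\times2$ block indexed by $\{a_t,b_t\}$, and that $\|M_t\|\le\frac14$ and $\langle M_t,X_t\rangle\le0$. Then $Y$ stays positive definite, there are fewer than $3N$ promotions in total, and every nonempty $H$ satisfies

$$\sum_th^\top M_th\ \le\ 4\Lambda(H)+4\sum_t\|M_t\|^2(h_{a_t}+h_{b_t}).$$

*Proof.* We first follow $Y^{-1}$ and then count the promotions.

Let $P$ be the projection onto the coordinates $a,b$. At the start of a round the diagonal of $Y$ is at most $1$, so $PYP\preceq2P$. Hence $S=Y^{1/2}MY^{1/2}$ satisfies $\|S\|\le2\|M\|\le\frac12$. The updated matrix $Y'=Y^{1/2}(I+S)Y^{1/2}$ is therefore positive definite. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$,

$$(Y')^{-1}\preceq Y^{-1}-M+2MYM\preceq Y^{-1}-M+4\|M\|^2P.$$

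By the Sherman–Morrison formula, promoting $v$ adds $\mathbf e_v\mathbf e_v^\top$ to $Y^{-1}$. Let $\ell_v$ be the number of promotions of $v$. The quantity $h^\top Y^{-1}h$ starts at $|H|$ and remains nonnegative, so

$$\sum_th^\top M_th\le|H|+\sum_{v\in H}\ell_v+4\sum_t\|M_t\|^2(h_{a_t}+h_{b_t}).\tag{4}$$

Now consider the potential

$$\Phi=\sum_vw_v(1+Y_{vv}),$$

which starts at $2N$. Step 2 changes it by $\operatorname{tr}(\operatorname{diag}(w)YMY)=\langle M,X\rangle\le0$.

A promotion of $v$ does not increase the term of any other user. If $Y_{vv}=y>1$, it changes the term of $v$ from $w_v(1+y)$ to $\frac43w_v\frac{1+2y}{1+y}$. This is a decrease, because

$$3(1+y)^2-4(1+2y)=(3y+1)(y-1)>0.$$

Thus $\sum_v(4/3)^{\ell_v}\le\Phi\le2N$ at all times. Jensen's inequality gives

$$\sum_{v\in H}\ell_v\le|H|\log_{4/3}\frac{2N}{|H|}.$$

Taking $H$ to be all users shows that there are fewer than $3N$ promotions. Finally, $1+\log_{4/3}(2x)\le4\ln(ex)$ for $x\ge1$, so the claim follows from (4). ∎

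Each change to $Y$ has rank at most two, and the whole run takes $O(N^2(T+N))$ arithmetic operations. Appendix A deals with rounding.

### 3.3 Bounding the regret

*Proof of Theorem 3(a).* Take $X$ from Algorithm 1, choose $s$ and $u$ by (3), and feed back

$$M=\frac\eta q A(r),\qquad \eta=\frac{\gamma^2}{8}.$$

By Lemma 2, $\langle M,X\rangle\le0$, $\ h^\top Mh\ge\eta g$, and $\|M\|\le2\eta\xi/q\le\frac14$. Also $\mathbb E_t\|M\|^2\le4\eta^2/\gamma$. Lemma 3 gives

$$\mathbb E\sum_tg_t\le\frac{4\Lambda(H)}{\eta}+\frac{16\eta}{\gamma}T_H=\frac{32\Lambda(H)}{\gamma^2}+2\gamma T_H.$$

Now apply Lemma 1. ∎

The second factor of $1/\gamma$ comes only from unobserved payoffs. Suppose that, under (S) or (F), a central planner decides who interacts and sees both payoffs in every round. It can interact with probability $s$ and feed back $M=\frac\gamma8A(p)$. The same calculation gives regret $2\gamma T_H+32\Lambda(H)/\gamma$, and hence $O(\sqrt{NT})$ in polynomial time.

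### 3.4 Cancelling the variance of exploration

To remove that factor when payoffs are hidden, we add $\gamma$ to each report. Since $s\le q$ and $\gamma\le q\le1$,

$$\tilde g:=\frac1q\sum_{i\in J}(r_i+\gamma)\,h^\top Q_ih\ \ge\ g+\frac{\gamma h_ah_b}{q}-\gamma\nu,\qquad\quad \mathbb E_t(\xi+\gamma)^2\le4q.\tag{5}$$

The term $\gamma h_ah_b/q$ will pay for the variance on pairs inside $H$.

*Proof of Theorem 4.* Give each nonempty set $U$ of users the initial weight

$$W_U=\left(\frac{|U|}{e^2N}\right)^{|U|}.$$

Since $\binom Nj\le(eN/j)^j$, the weights sum to less than $1$. Let $X=\sum_UW_U\mathbf 1_U\mathbf 1_U^\top$, and choose $s$ and $u$ by (3). Here $0\le X_{ab}\le\min\{X_{aa},X_{bb}\}$, so $0\le\sigma\le1$. Update the weights by

$$W_U\leftarrow W_U\left(1+\mathbf 1_U^\top M\mathbf 1_U\right),\qquad M=\frac\eta q\sum_{i\in J}(r_i+\gamma)Q_i,\qquad\eta=\frac\gamma{32}.$$

By Lemma 2(i), the total weight does not change.

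For any $h\in\{0,1\}^N$, the number $z=h^\top Mh=\eta\tilde g$ satisfies

$$|z|\le\frac\eta q(\xi+\gamma)(2h_ah_b+s\nu)\le\frac14.$$

So all weights stay positive, and each is at most $1$. For the honest set $H$, the inequality $\ln(1+z)\ge z-z^2$ then gives

$$\sum_t(z_t-z_t^2)\le|H|\ln\frac{e^2N}{|H|}\le2\Lambda(H).$$

Next, $(2h_ah_b+s\nu)^2\le8h_ah_b+4q\nu$. By (5),

$$\mathbb E_tz^2\le\frac{32\eta^2h_ah_b}{q}+16\eta^2\nu=\eta\Big(\frac{\gamma h_ah_b}{q}+\frac{\gamma\nu}{2}\Big).$$

Using (5) again, $\mathbb E_t(z-z^2)\ge\eta\left(\mathbb E_tg-\frac32\gamma\nu\right)$. Summing over the rounds,

$$\mathbb E\sum_tg_t\le\frac{64\Lambda(H)}{\gamma}+\frac32\gamma T'_H.$$

Lemma 1 completes the proof. ∎

Algorithm 1 also pays for variance on pairs with just one member in $H$, which (5) cannot cancel. For Theorem 3(b) we cap that variance by handling frequently observed pairs separately. The proof is in Appendix A.

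## 4 Conclusion and open problems

The minimax regret of a manipulation-resistant reputation system is $\Theta(\sqrt{NT})$, and a group can be protected at a cost per member that grows only logarithmically with the number of outsiders. Under the planted clique conjecture and either (S) or (F), the best per-user regret that a polynomial-time protocol can promise to all groups is $\min\{k^{2/3},N^{1/4}k^{1/2}\}$, up to a factor $N^\epsilon$ for every $\epsilon>0$.

The groups in Theorem 1 are polynomially smaller than the population. The theorem therefore does not exclude an efficient protocol with total regret $O(\sqrt{NT})$. Our best efficient bound on total regret is $O(\min\{N^{1/3}T^{2/3},N^{3/4}\sqrt{T\log N}\})$. The reduction also uses payoffs that depend on earlier interactions, and it does not cover transfers.

Finally, Theorem 2 shows that the factor $\sqrt{\log(e/\alpha)}$ is necessary for filtering. We do not know whether it is necessary under (S). Removing it would give a guarantee that is entirely independent of the number of fake identities.

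## A Deferred proofs

*Proof of Theorem 2.* Take $d$ resources and $n=N-d$ customers. Let $j$ be the largest odd integer that is at most $k/d$, so that $j\ge k/(3d)$. Each customer is offered each resource $j$ times, with independent uniform $\pm1$ payoffs.

Let $S_{ab}$ be the sum of the payoffs of customer $a$ on resource $b$, and let $L_a=\{b:S_{ab}>0\}$. For each set $L$ of resources, put $H_L=L\cup\{a:L_a=L\}$. For a fixed table of payoffs,

$$\sum_L\mathrm{Reg}(H_L)=\sum_{a,b}\max\{S_{ab},0\}-\mathbb E[\text{total income}].\tag{6}$$

Averaged over tables, the total income is zero. Since $\mathbb ES_{ab}^2=j$ and $\mathbb ES_{ab}^4\le3j^2$, Hölder's inequality gives $\mathbb E|S_{ab}|\ge\sqrt{j/3}$. So the average of (6) is at least $n\sqrt{kd}/6$.

The sets $L_a$ are independent and uniform. As $N\to\infty$, with probability $1-o(1)$ every $H_L$ has at least $\alpha N$ members. Since (6) never exceeds $2nk$, some table with this property makes (6) at least $(1-o(1))\,n\sqrt{kd}/6$. Finally, $\sum_L|H_L|\le n+d2^d$, so for large $N$ some $H_L$ has regret at least $|H_L|\sqrt{kd}/7$. ∎

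*Proof of Theorem 3(b).* Each unordered pair has a counter, initially $0$. A pair is *young* while its counter is below $128\ln N$, and *old* afterwards. A round is young or old according to the status of its pair when the round begins. Let $O_H$ be the number of pairs inside $H$ that ever become old.

**Young rounds.** In these rounds only, use Algorithm 1 and (3) with

$$M=\frac\kappa qA\big((r_i+\gamma)_{i\in J}\big),\qquad\kappa=\frac{\gamma}{16\sqrt N},$$

and add $v=\gamma^2(\xi+\gamma)^2/q^2\le4$ to the counter of the pair.

Lemma 2 gives $\langle M,X\rangle\le 0$, $\ h^\top Mh\ge\kappa\tilde g$, and $\|M\|^2\le v/(64N)\le\frac1{16}$. Each user belongs to fewer than $N$ pairs, and each counter ends below $128\ln N+4$. Lemma 3 therefore gives

$$\kappa\sum_{\text{young }t}\tilde g_t\le4\Lambda(H)+|H|\left(8\ln N+\tfrac14\right)\le12|H|\ln(eN).$$

By (5), $\mathbb E_tv\le4\gamma^2/q$. Hence the expected sum of $\gamma h_ah_b/q$ over the young rounds is at least $\frac{128\ln N}{4\gamma}\,\mathbb EO_H$. Using (5) again,

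$$\mathbb E\sum_{\text{young }t}(g_t-\gamma\nu_t)\le\frac{192|H|\sqrt N\ln(eN)}{\gamma}-\frac{32\ln N}{\gamma}\,\mathbb EO_H.\tag{7}$$

**Old rounds.** For each ordered pair $(i,j)$ keep a number $o_{ij}$, initially $1/N$, and put $\pi_{ij}=o_{ij}/(1+o_{ij})$. Write $i'$ for the partner of $i$. Let $s$ be the harmonic mean of the numbers $\pi_{ii'}$, $i\in J$, and let $u_i=s/\pi_{ii'}$. Then $\sum_{i\in J}u_i=|J|$, as required. For $i\in J$, update

$$o_{ii'}\leftarrow o_{ii'}(1+z_i),\qquad z_i=\frac{\eta u_i(r_i+\gamma)}{q},\qquad\eta=\frac\gamma{16}.$$

Here $|z_i|\le\frac14$.

An update changes $\ln(1+o_{ij})$ by $\ln(1+\pi_{ij}z_i)\le\pi_{ij}z_i$, and changes $\ln o_{ij}$ by at least $z_i-z_i^2$. At the end, $\ln(1+o_{ij})\ge h_j\ln o_{ij}$. Summing over the updates of $o_{ij}$ thus gives

$$\sum\left[(h_j-\pi_{ij})z_i-h_jz_i^2\right]\le h_j\ln N+\frac1N.$$

We add these inequalities over all $i\in H$ and all $j$ for which $\{i,j\}$ becomes old. In one round, $\sum_{i\in J}h_i(h_{i'}-\pi_{ii'})z_i=\eta\tilde g$. Hence

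$$\sum_{\text{old }t}\Big(\eta\tilde g-h_ah_b\sum_{i\in J}z_i^2\Big)\le2O_H\ln N+|H|.$$

Since $\sum_iu_i^2\le4$, (5) gives $\mathbb E_t\sum_iz_i^2\le16\eta^2/q=\eta\gamma/q$. Applying (5) once more,

$$\mathbb E\sum_{\text{old }t}(g_t-\gamma\nu_t)\le\frac{32\ln N}{\gamma}\,\mathbb EO_H+\frac{16|H|}{\gamma}.\tag{8}$$

The terms in $O_H$ cancel when we add (7) and (8). Lemma 1 then gives the stated bound. ∎

**Rounding.** After the $j$-th change to $Y$, replace it by a matrix $\tilde Y$ with

$$Y\preceq\tilde Y\preceq Y+\tau_jI,\qquad\tau_j=\frac1{20j^2}.$$

To do so, round the entries symmetrically to within $\tau_j/(4N)$, and add a multiple of $I$ between $\tau_j/4$ and $3\tau_j/4$. The entries of $Y$ are bounded by $2$, so $O(\log(NT))$ bits per entry suffice.

The replacement can only decrease $h^\top Y^{-1}h$, and it multiplies $\Phi$ by at most $1+\tau_j$. Thus $\Phi\le2.2N$ throughout. Lemma 3 holds as stated, since $\log_{4/3}2.2<3$ and $1+\log_{4/3}(2.2x)\le4\ln(ex)$ for $x\ge1$.

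In Theorem 3(b), we also round each $o_{ij}$ updated in round $t$, moving its logarithm by at most $1/(10t^2)$. This adds at most $16/\gamma$ to (8), which the constant $208$ absorbs.
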